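# Beyond Lotteries: Certifying Repercussions from a Single Deterministic Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The repercussions of a new classifier can be certified from the log of an older one, with no model of how predictions affect people. Existing guarantees of this kind require the older classifier to have held an independent lottery for each person. We show that one random draw at training time suffices. Suppose that $d$ last-layer weights were perturbed once, and that the resulting deterministic rule was applied to everyone. We introduce SELENE, an algorithm that uses the log of this rule to enforce repercussion constraints with high confidence. Repercussions may depend on the features in an arbitrary bounded way. For well-spread features, SELENE attains the $n^{-1/2}$ accuracy of a lottery whenever $n$ is polynomial in $d$, while importance sampling can stall at $d^{-1/2}$. We also determine the limits of all methods when feature directions are uniform. The cost of determinism is an explicit constant that jumps at each power of $d$. For a central hyperplane, the minimax squared error is $n^{-1+o(1)}$ exactly when $\log n=o(d)$, and with unlimited data it is $2^{-d+O(\log d)}$. In this sense, one random hyperplane is worth a randomized trial on about $2^d$ people.

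## 1 Introduction

Classifiers used in lending, hiring and medicine change the lives of the people they classify. Weber et al. [1] asked whether these *repercussions* can be controlled without an analytical model of them. Their algorithm, THEIA, does so by importance sampling from the log of a previously deployed classifier. That classifier must be stochastic, so that identical applicants can receive different decisions.

Deployed classifiers are usually deterministic. Their logs never show what approval would have done for anyone on the rejection side of the boundary. Methods for such logs therefore restrict attention to the boundary [6] or extrapolate under assumptions on the outcomes [7]. Extrapolation brings back the modeling that THEIA was designed to avoid.

Our starting point is another assumption of [1]: the user trained the old classifier. The user may then know which other classifiers training could have produced. We show that this knowledge can replace the lotteries, even though none of those other classifiers was deployed.

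**Lending example.** A bank adds Gaussian noise, once, to the last layer of its credit model, and applies the resulting rule to every applicant. Later it wants to certify that a proposed model will keep financial distress below a threshold. Each applicant had a known probability of approval before the noise was drawn, so importance sampling is unbiased. However, all decisions share the same $d$ random numbers, and the resulting error does not shrink as more applicants are observed. It may seem that the bank has run an experiment of size $d$. We show that the effective size can be exponential in $d$.

**Contributions.** We construct signed polynomial weights that cancel the low-order dependence between decisions. We prove that **1)** the resulting algorithm, SELENE, has a finite-sample safety guarantee with no smoothness assumption or outcome model; **2)** its confidence bounds shrink at the parametric rate under a condition on the features alone; and **3)** for uniform feature directions, its estimator is asymptotically minimax, including the constant, between consecutive powers of $d$. We also find the order of the cost of determinism up to exponential sample sizes, and the exact exponent of the error with unlimited data.

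## 2 Problem formulation

Each individual has features $X$, a label $Y$, and potential repercussions $R(0),R(1)\in[0,1]$, one for each prediction. Their joint distribution is arbitrary. As in [1], a repercussion depends on the prediction received and not on the model that produced it.

Let $d\ge3$. The *behavior model* is
$$\beta_\omega(x)=\mathbf 1\{\sqrt d\,\langle\omega,u(x)\rangle>t(x)\},\tag{1}$$
where the direction $u(x)\in S^{d-1}$ and the threshold $t(x)\in\mathbb R$ are known functions. The *seed* $\omega$ is uniform on $S^{d-1}$ and independent of the individuals. It is drawn once and recorded. The log is $D=(X_i,Y_i,\widehat Y_i,R_i)_{i=1}^n$, where the individuals are i.i.d., $\widehat Y_i=\beta_\omega(X_i)$, and $R_i=R_i(\widehat Y_i)$.

This covers every classifier $\mathbf 1\{s(x)+\langle\xi,h(x)\rangle>0\}$ with $\xi\sim\mathcal N(0,I_d)$ and $h(x)\ne0$. To see this, condition on the training data and on $\|\xi\|$, and set
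$$\omega=\xi/\|\xi\|,\qquad u=h/\|h\|,\qquad t=-\sqrt d\,s/(\|\xi\|\,\|h\|).$$
Examples include a last layer with Gaussian noise added, one drawn from a Gaussian posterior, and one trained by gradient descent on squared loss from a Gaussian initialization.

**Quantifying repercussions.** A new classifier $f$ predicts $a\in\{0,1\}$ with probability $f(x,a)$. It may be deterministic. Given a Boolean group indicator $c$ and a tolerance $\tau\in[0,1]$, let
$$g(f)=\mathbf E\Big[c(X,Y)\Big(\sum_a f(X,a)R(a)-\tau\Big)\Big].\tag{2}$$
This is the repercussion objective of [1], multiplied by the probability of the group. A classifier is acceptable if $g_j(f)\le0$ for each of $m$ such objectives.

**Algorithmic properties of interest.** We seek a Seldonian algorithm [2]. With probability at least $1-\delta$, it must return an acceptable classifier or "No Solution Found" (NSF). The probability is over the individuals and the seed, just as THEIA's is over the individuals and the lotteries. The algorithm should also certify classifiers that are acceptable by only a small margin.

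## 3 Enforcing repercussion constraints

**Deriving estimates of repercussions.** For a fixed unit vector $u$, let $T=\langle\omega,u\rangle$ and $Z=\sqrt d\,T$. The distribution of $Z$ does not depend on $u$, and it tends to $\mathcal N(0,1)$ as $d\to\infty$.

Fix a degree $k\ge0$ and a threshold $t<\sqrt d$. Let $\psi_{k,t}(z)=p(z)\mathbf 1\{z>t\}$, where $p$ is the unique polynomial of degree at most $k$ such that
$$\mathbf E[\psi_{k,t}(Z)q(Z)]=\mathbf E[q(Z)]\quad\text{for all polynomials }q\text{ with }\deg q\le k.\tag{3}$$
Finding $p$ requires solving a positive definite linear system of size $k+1$. By (3) and Cauchy–Schwarz,
$$V_k(t):=\mathbf E[\psi_{k,t}(Z)^2]=\mathbf E[p(Z)]=\max_{\deg q\le k}\frac{(\mathbf E\,q(Z))^2}{\mathbf E[q(Z)^2\mathbf 1\{Z>t\}]}.\tag{4}$$
Set $V_k(t)=\infty$ for $t\ge\sqrt d$. The weights for the two predictions are $w_1(x,z)=\psi_{k,t(x)}(z)$ and $w_0(x,z)=\psi_{k,-t(x)}(-z)$. With $Z_i=\sqrt d\langle\omega,u(X_i)\rangle$, our estimator is
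$$\hat g=\frac1n\sum_{i=1}^n\hat g_i,\qquad \hat g_i=c(X_i,Y_i)\,f(X_i,\widehat Y_i)\,w_{\widehat Y_i}(X_i,Z_i)\,(R_i-\tau).$$
For $k=0$ this is importance sampling. For $k\ge1$ the weights can be negative. They make the observed side of the boundary imitate the whole population up to degree $k$.

With the convention $0\cdot\infty=0$, and with $X'$ an independent copy of $X$, define
$$v_k(x)=f(x,1)^2V_k(t(x))+f(x,0)^2V_k(-t(x)),$$
$$\gamma(\rho)=\min\Big\{1,\Big(|\rho|+\sqrt{\tfrac{k+1}{d-1}}\Big)^{k+1}\Big\},\qquad S^2=\mathbf E\Big[\sqrt{v_k(X)v_k(X')}\;\gamma(\langle u(X),u(X')\rangle)\Big].$$
Let $N_j\ge\binom dj$ be the dimension of the space of degree-$j$ spherical harmonics.

**Theorem 1.** *Suppose $\mathbf Ev_k(X)<\infty$. Let $b=\max(\tau,1-\tau)$ and $\bar g(\omega)=\mathbf E[\hat g\mid\omega]$. Then $\mathbf E\hat g=g(f)$, and*
$$\mathbf E(\bar g-g(f))^2\le b^2S^2,\qquad \mathbf E(\hat g-g(f))^2\le b^2\Big(\frac{\mathbf Ev_k(X)}n+S^2\Big).$$
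*If $u(X)$ is uniform on the sphere, $S^2$ may be replaced by $\mathbf Ev_k(X)/N_{k+1}$.* **Proof.** See Appendix A. □

**Bounds on repercussions.** We give two intervals at level $\alpha$, each with a center and a half-width $\Delta$.

- **Cheb** uses only the log and the seed. Let $\widehat S$ be $S$ computed under the empirical distribution of $X_1,\dots,X_n$. The center is $\hat g$, and $\Delta=\widehat S\sqrt{2/\alpha}+\sqrt{\ln(4/\alpha)/(2n)}$.
- **MoM** also requires the distribution of $X$. Form $B=\lceil8\ln(2/\alpha)\rceil\le n$ disjoint blocks of $\lfloor n/B\rfloor$ estimates $\hat g_i$. The center is the median of the block means, and $\Delta=S\sqrt{2/\alpha}+2\sigma_\omega/\sqrt{\lfloor n/B\rfloor}$. Here $\sigma_\omega^2=\mathbf E[f(X_1,\widehat Y_1)^2w_{\widehat Y_1}(X_1,Z_1)^2\mid\omega]$.

**Complete algorithm.** Splitting the individuals does not split the seed. A candidate trained on one part of the log would therefore be dependent on the other part. SELENE instead tests a menu of candidates simultaneously.

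> **Algorithm 1: SELENE**
>
> **Input:** log $D$, seed $\omega$, a menu of $M$ classifiers, $m$ objectives, $\delta$, $k$, and Bound $\in$ {Cheb, MoM}.
>
> 1. Set $\alpha=\delta/(Mm)$.
> 2. For each classifier and objective, compute the center and $\Delta$.
> 3. Accept a classifier if center $+\,\Delta\le0$ for every objective.
> 4. Return the accepted classifier with the lowest empirical classification loss, or NSF if none was accepted.

## 4 Theoretical results

We first show that SELENE is safe and efficient, and then establish the limits of all methods.

**Assumption 1.** *The menu is chosen independently of $(\omega,D)$, and $\mathbf Ev_k(X)<\infty$ for each of its classifiers.*

The menu may be trained on separate labeled data, or on a deployment with another seed. The second condition asks that the new classifier make only predictions that some seeds would have made. The realized classifier $\beta_\omega$ need not make them.

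**Theorem 2 (Safety).** *Under Assumption 1, with probability at least $1-\delta$, every accepted classifier is acceptable, and every menu classifier with $\max_jg_j(f)\le-2\Delta$ is accepted.* **Proof.** See Appendix B. □

**Assumption 2.** *There are constants $\lambda,t_0>0$ and $\zeta\in(0,1/2]$ such that*
$$\Pr\big(|\langle u(X),u(X')\rangle|>d^{-\zeta}\big)\le d^{-\lambda}.$$
*Moreover, $f(x,1)>0$ implies $t(x)\le t_0$, and $f(x,0)>0$ implies $t(x)\ge-t_0$.*

For example, if $\sqrt d\,u(X)$ has independent uniform $\pm1$ coordinates, the first condition holds with $\zeta=1/4$ and any $\lambda$ once $d$ is large.

**Theorem 3 (Parametric rate).** *Under Assumptions 1 and 2, take $k=\lceil\lambda/\zeta\rceil$. There are $C$ and $d_0$, depending only on $(\lambda,\zeta,t_0)$, such that for $d\ge d_0$ and $B\le n\le\alpha d^\lambda$,*
$$\mathbf E\Delta^2\le\frac{C\ln(2/\alpha)}n\ \text{ for MoM},\qquad \mathbf E\Delta^2\le\frac C{\alpha n}\ \text{ for Cheb}.$$
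**Proof.** See Appendix B. □

To study optimality we use a benchmark population. Its features consist of a uniform direction $u(X)=U$ and an independent stratum from a fixed finite set. Both $t$ and $f$ are fixed functions of the stratum, and labels are constant. The *central case* has one stratum, $t=0$, and $f(x,1)=1$.

Let $J=\mathbf E\sum_af(X,a)R(a)$, and define the minimax risk
$$\mathcal R(n,d)=\inf_{\hat J}\ \sup\ \mathbf E(\hat J-J)^2.$$
The infimum is over all estimators, which may use $D$, $\omega$ and the feature distribution. The supremum is over all conditional distributions of $(R(0),R(1))\in[0,1]^2$ given $X$. Let $\mathcal W(n,d)$ be the infimum of the $\varepsilon$ for which some estimator has $\Pr(|\hat J-J|\le\varepsilon)\ge0.9$ under all these distributions. Write $v_k^\infty$ for $v_k$ computed with $Z\sim\mathcal N(0,1)$.

**Theorem 4 (The cost of determinism).**

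1. *Fix $k\ge0$. If $d\to\infty$, $n/d^k\to\infty$ and $n/d^{k+1}\to0$, then*
$$n\,\mathcal R(n,d)\to\tfrac14\,\mathbf Ev_k^\infty(X).$$
*The estimator $1/2+\hat g$, with $c=1$ and $\tau=1/2$, attains this limit.*

2. *In the central case, let $2\le n\le e^{d/250}$ and $k_*=\ln n/\ln(d/\ln n)$. For an absolute constant $C$,*
$$\frac{e^{k_*/C}}{Cn}\le\mathcal R(n,d)\le\frac{Ce^{Ck_*}}n.$$

3. *In the central case, for every $d\ge3$,*
$$\frac{2^{-d}}{35\,d}\le\lim_{n\to\infty}\mathcal R(n,d)\le d\,2^{-d}.$$

*Parts 2 and 3 also hold for $\mathcal W^2$, with different absolute constants. In the central case, as $n,d\to\infty$, we have $\mathcal R=n^{-1+o(1)}$ if and only if $\ln n=o(d)$.* **Proof.** See Appendix C. □

## 5 Analytical evaluation

We answer three questions in the central case. All figures are calculated from the formulas above; we report no experiments.

**RQ1: Would importance sampling suffice?** No. Take $R(1)=\mathbf 1\{U_1>0\}$. Its degree-one harmonic component has squared norm $d(\mathbf E|T|)^2/4$. By Property 1 in Appendix A, the weight $2\cdot\mathbf 1\{T>0\}$ multiplies this component by $\mathbf E|T|\ge\sqrt{2/(\pi d)}$. The mean squared error of importance sampling is therefore at least $1/(\pi^2d)$ for every $n$.

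For $d=1000$ and $n=250{,}000$, its worst-case root mean squared error exceeds $0.01$. Theorem 1 with $k=1$ gives less than $0.003$. Independent lotteries would give about $0.0014$.

**RQ2: What does determinism cost?** Under independent lotteries with the same marginal probabilities, centered importance sampling has worst-case variance $V_0(0)/(4n)$. Part 1 of Theorem 4 gives the factor by which the minimax risk exceeds this value.

| Sample size | $1\ll n\ll d$ | $d\ll n\ll d^2$ | $d^2\ll n\ll d^3$ |
|---|---|---|---|
| Factor | $1$ | $\frac{\pi}{\pi-2}\approx2.75$ | $\frac{\pi-1}{\pi-3}\approx15.1$ |

Goldberger [8] obtained $2.75$ for assignment by a cutoff when outcomes are assumed linear. Here the same constant is minimax over all bounded outcomes.

**RQ3: How much randomness is needed?** With enough individuals, squared error $\varepsilon$ is attainable with $d=(1+o(1))\log_2(1/\varepsilon)$ random weights. This dimension is also necessary.

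## 6 Related work

**Seldonian algorithms.** The framework is due to Thomas et al. [2]. Its applications to bandits [3] and repercussions [1] use stochastic behavior models. We keep their safety requirement and move the randomness to training time.

**Deterministic logs.** A fixed deterministic rule does not in general permit off-policy evaluation [4], and missing support calls for restrictions or extrapolation [5]. Narita and Yata [6] use continuity to identify effects at the decision boundary. Ben-Michael et al. [7] extrapolate within an assumed class of outcome functions. Our guarantees avoid the impossibility by averaging over a seed that is independent of the population.

**Dependent designs.** Guo, Liang and Toulis [9] assign treatments by thresholding correlated Gaussians, and analyze inverse-probability weights through Mehler's formula. Shift-share methods [10] obtain consistency from a growing number of common shocks. The closest framework is that of Chen, Valiant and Valiant [11]. They compute nearly optimal weights for worst-case bounded values under a known design on a finite population. We give explicit weights and minimax rates for the design generated by one classifier. Hashing can also stretch a short seed into many pairwise independent decisions [12], but it builds the lottery into the rule. Our rule is an ordinary halfspace in its representation.

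**Techniques.** Diakonikolas, Kane and Stewart [13] show that moment-matched distributions in different directions are nearly uncorrelated, and use this for statistical query lower bounds. Theorem 1 adapts their mechanism to estimation, with signed weights on one side of a boundary. Klartag and Regev [14] show by spherical harmonics that a random equator samples the sphere well. The equator average has worst-case squared error of order $d^{-2}$, and it is the first term of our estimator in Appendix C.4. Transitions at powers of $d$ also occur in kernel regression [15]. Our lower bounds use the van Trees method [16].

## 7 Conclusions

Model-free guarantees on repercussions do not require a lottery for each person. One perturbation of a classifier's weights supports them, at a cost that Theorem 4 quantifies.

Our results cover binary predictions and require a known, rotation-invariant seed. The lower bounds concern uniform directions. We have not determined the exact error exponent for $n=e^{\Theta(d)}$, and we do not treat unrestricted candidate selection on the log used for testing.

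# Appendix

## A Proof of Theorem 1

Let $G_j$ be the degree-$j$ orthogonal polynomial for the distribution of $T$, normalized by $G_j(1)=1$. We use the following classical facts about these Gegenbauer polynomials [17, 18].

**Property 1.**

(a) *The polynomials $P_j=\sqrt{N_j}\,G_j$ form an orthonormal basis for the distribution of $T$, and $N_j$ increases with $j$.*

(b) *(Funk–Hecke.) For uniform $U$ and a spherical harmonic $H$ of degree $j$,*
$$\mathbf E_U[F(\langle\omega,U\rangle)H(U)]=\mathbf E[F(T)G_j(T)]\,H(\omega).$$
*Consequently, $\mathbf E_\omega[P_j(\langle\omega,u\rangle)P_l(\langle\omega,u'\rangle)]=\mathbf 1\{j=l\}G_j(\langle u,u'\rangle)$. Also, the kernel $G_j(\langle u,u'\rangle)$ acts on $L^2(S^{d-1})$ as $1/N_j$ times an orthogonal projection.*

(c) *(Laplace.) $G_j(\rho)=\mathbf E(\rho+\mathrm i\sqrt{1-\rho^2}\,W)^j$, where $W$ is a coordinate of a uniform point of $S^{d-2}$.*

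(d) *For fixed $d$ and $i$, the derivative $G_j^{(i)}$ is $O(j^{\,i-(d-2)/2})$ uniformly on $[0,1/2]$ as $j\to\infty$.*

Part (d) follows from the Gegenbauer differentiation formula and Darboux's asymptotics [18, Theorem 8.21.8]. We also use
$$\mathbf EZ^{2l}=\prod_{i=0}^{l-1}\frac{(2i+1)d}{d+2i}\le l^l,\qquad\text{and}\qquad \mathbf EZ^{2l}\ge l!\ \text{ if }2l\le d.\tag{5}$$
The second bound holds because factor $i$ is at least $i+1$.

*Proof of Theorem 1.* Let $r_a(x)=\mathbf E[c(X,Y)(R(a)-\tau)\mid X=x]$ and
$$F_x(z)=\sum_af(x,a)r_a(x)w_a(x,z).$$
The weight $w_a$ vanishes unless the deployed prediction is $a$. Since the seed is independent of the individuals,
$$\bar g(\omega)=\mathbf E_XF_X(\sqrt d\langle\omega,u(X)\rangle).$$

Expand $F_x(\sqrt d\,T)=\sum_jF_{x,j}P_j(T)$. Both weights satisfy (3), the second by the symmetry of $Z$. Hence $F_{x,0}=\sum_af(x,a)r_a(x)$, which proves unbiasedness, and $F_{x,j}=0$ for $1\le j\le k$. The weights have disjoint supports, so $\sum_jF_{x,j}^2\le b^2v_k(x)$. Property 1(b) now gives
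$$\mathbf E(\bar g-g)^2=\mathbf E_{X,X'}\sum_{j>k}F_{X,j}F_{X',j}\,G_j(\langle u(X),u(X')\rangle).\tag{6}$$

For $j>k$, Property 1(c) gives
$$|G_j(\rho)|\le\mathbf E\big(\rho^2+(1-\rho^2)W^2\big)^{(k+1)/2}\le\gamma(\rho).$$
The last step uses Minkowski's inequality and the bound $\|W\|_{k+1}\le\sqrt{(k+1)/(d-1)}$, which follows from (5) in dimension $d-1$. Applying Cauchy–Schwarz to the sum in (6) gives the bound $b^2S^2$.

If $u(X)$ is uniform, the projection statement in Property 1(b) bounds term $j$ of (6) by $\mathbf EF_{X,j}^2/N_j$. Summing gives $b^2\mathbf Ev_k/N_{k+1}$.

Finally, the $\hat g_i$ are i.i.d. given $\omega$, with variance at most $b^2\sigma_\omega^2$, and $\mathbf E\sigma_\omega^2=\mathbf Ev_k$. The law of total variance completes the proof. □

## B Proofs of Theorems 2 and 3

*Proof of Theorem 2.* It suffices to show that each interval misses $g(f)$ with probability at most $\alpha$. A union bound then gives both claims.

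For Cheb, condition on the $n$ individuals, including both potential repercussions. Apply Theorem 1 to the population that is uniform on these individuals. Its conditional mean $\bar g$ is our $\hat g$, and its objective is the sample version $g_n$ of (2). Chebyshev's inequality gives $|\hat g-g_n|\le\widehat S\sqrt{2/\alpha}$ except with probability $\alpha/2$. Hoeffding's inequality gives $|g_n-g|\le\sqrt{\ln(4/\alpha)/(2n)}$ except with probability $\alpha/2$.

For MoM, Theorem 1 gives $|\bar g-g|\le S\sqrt{2/\alpha}$ except with probability $\alpha/2$. Given $\omega$, the block means are independent. Each differs from $\bar g$ by more than $2\sigma_\omega/\sqrt{\lfloor n/B\rfloor}$ with probability at most $1/4$. The median does so with probability at most $e^{-B/8}\le\alpha/2$. □

**Lemma 1.** *If $(|t|+\sqrt{k+1})^2\le d/2$, then $V_k(t)\le4(k+1)^2\,36^k\,e^{3(t^2+k+1)}$.*

*Proof.* Let $\ell=\sqrt{k+1}$. The density of $Z$ is proportional to $(1-z^2/d)^{(d-3)/2}$. Its maximum is at least $1/\sqrt{12}$, because $Z$ has variance one. The density is therefore at least $\frac14e^{-(|t|+\ell)^2}$ on $[t,t+\ell]$.

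Normalize $q$ so that $q^2$ has Lebesgue average one on this interval. The denominator in (4) is then at least $\frac14e^{-(|t|+\ell)^2}$.

Expand $q$ in Legendre polynomials on the interval. The standard degree-$j$ Legendre polynomial has mean square $1/(2j+1)$ on $[-1,1]$, and its modulus at $y$ is at most $(2\max(1,|y|))^j$. Cauchy–Schwarz gives
$$|q(z)|\le(k+1)(2+4|z-t|/\ell)^k.$$
By Minkowski's inequality and (5),
$$|\mathbf Eq(Z)|\le(k+1)(6+4|t|/\ell)^k\le(k+1)6^ke^{|t|\ell}.$$
Substitute into (4) and use $2|t|\ell\le t^2+\ell^2$. □

*Proof of Theorem 3.* By (4), $V_k$ is nondecreasing in $t$. Hence $v_k\le V_k(t_0)$, which Lemma 1 bounds by a constant $V$ for large $d$.

For $|\rho|\le d^{-\zeta}$ we have $\gamma(\rho)=O(d^{-\zeta(k+1)})=o(d^{-\lambda})$. So for large $d$,
$$S^2\le2Vd^{-\lambda}\le2V\alpha/n.$$
Also $\mathbf E\sigma_\omega^2\le V$, $\lfloor n/B\rfloor\ge n/(2B)$, and $\mathbf E\widehat S^2\le V/n+S^2$. Substituting into the two half-widths proves the theorem. □

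## C Proof of Theorem 4

### C.1 An information inequality

**Lemma 2.** *Let $\phi(x,a)$ be unit vectors in a Euclidean space, not depending on $\omega$. For each $\omega$ choose a vector $y_\omega$, and put $q_\omega(x,a)=\langle\phi(x,a),y_\omega\rangle$. Suppose that the quantities*
$$A=\mathbf E_X\sum_af(X,a)q_\omega(X,a),\qquad A_+=\mathbf E_X\sum_af(X,a)|q_\omega(X,a)|,$$
$$I=\mathbf E_X\,q_\omega(X,\beta_\omega(X))^2,\qquad Q=\|y_\omega\|^2$$
*do not depend on $\omega$. Then, for every $\eta>0$,*
$$\mathcal R\ge\frac{e^{-\eta}A^2}{4(nI+Q/\eta)},\qquad \mathcal W\ge\frac{0.45A-0.25A_+}{\sqrt{nI+Q}}.$$

*Proof.* Draw a vector $\theta$ with independent $\mathcal N(0,\eta)$ coordinates, independently of the seed and features. Given $\theta$ and $X=x$, let $R(a)$ be Bernoulli with mean $(1+\sin\langle\theta,\phi(x,a)\rangle)/2$. It suffices to bound performance under this prior, and we may assume $\hat J\in[0,1]$.

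Condition on the seed, the features, and any randomness in the estimator. The joint density of $(\theta,R_1,\dots,R_n)$ is $\chi^2$. Here $\chi$ is the square root of the Gaussian density times $n$ factors. Factor $i$ is the sine (if $R_i=1$) or cosine (if $R_i=0$) of $\langle\theta,\phi(X_i,\widehat Y_i)\rangle/2+\pi/4$.

Let $\partial$ denote differentiation in $\theta$ along $y_\omega$. The squares of each factor sum to one over $R_i$, so cross terms vanish and
$$4\int\sum_{R_1,\dots,R_n}(\partial\chi)^2\,d\theta=Q/\eta+\sum_iq_\omega(X_i,\widehat Y_i)^2.$$
For Lipschitz $\Psi$, integrate by parts, remove the conditioning, and apply Cauchy–Schwarz. This gives
$$\big|\mathbf E[\Psi'(J-\hat J)\,\partial J]\big|\le\sqrt{nI+Q/\eta}\ \big(\mathbf E\,\Psi(J-\hat J)^2\big)^{1/2}.\tag{7}$$
We have $\partial J=\frac12\mathbf E_X\sum_af\,q_\omega\cos\langle\theta,\phi\rangle$, and each cosine has prior mean $e^{-\eta/2}$. Taking $\Psi$ to be the identity proves the first claim.

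For the second, take $\eta=1$ and let $\Psi$ clip to $[-\varepsilon,\varepsilon]$. Since $1-e^{-1/2}\le1/2$, we have $\mathbf E|\partial J-A/2|\le A_+/4$. If $\Pr(|J-\hat J|\le\varepsilon)\ge0.9$, then (7) gives $0.45A-0.25A_+\le\varepsilon\sqrt{nI+Q}$. □

For Parts 1 and 2, let $e(u)$ list an orthonormal basis of the polynomials of degree at most $k$ on the sphere. Its length is $N\le\binom{d+k}k$, and rotation invariance gives $\|e(u)\|^2=N$. Thus $e(u)/\sqrt N$ is a unit vector. For any polynomial $q$ of degree at most $k$,
$$q(\sqrt d\langle\omega,u\rangle)=\langle e(u)/\sqrt N,\,y_\omega\rangle\quad\text{for some }y_\omega\text{ with }\|y_\omega\|^2=N\,\mathbf Eq(Z)^2.\tag{8}$$
We use a separate block of coordinates for each stratum and prediction. In the central case, $y_\omega$ vanishes on the block of prediction $0$.

### C.2 Proof of Part 1

The moments and truncated moments of $Z$ converge to Gaussian ones. The limiting linear system in (3) is nonsingular. Hence the polynomials defining the weights converge, and $\mathbf Ev_k\to\mathbf Ev_k^\infty$.

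Theorem 1 gives
$$n\mathcal R\le\tfrac14\mathbf Ev_k\,(1+n/N_{k+1}),\tag{9}$$
and $n/N_{k+1}\to0$.

For the lower bound, let $q_\omega(x,a)$ be $f(x,a)$ times the polynomial defining $w_a$, without its indicator. By (4), $A=I=\mathbf Ev_k$. By (8), $Q=O(d^k)=o(n)$. Lemma 2 gives $\liminf n\mathcal R\ge e^{-\eta}\mathbf Ev_k^\infty/4$. Let $\eta\to0$. □

### C.3 Proof of Part 2

Put $y=d/\ln n\ge250$, so that $d/k_*=y\ln y$.

*Upper bound.* Take $k+1=\lceil k_*\rceil\le d/e$. The function $x\ln(d/x)$ increases on $(0,d/e]$, so
$$N_{k+1}\ge\Big(\frac d{k+1}\Big)^{k+1}\ge(d/k_*)^{k_*}\ge n.$$
By (9), $\mathcal R\le V_k(0)/(2n)$, and Lemma 1 finishes the bound. Chebyshev's inequality gives $\mathcal W^2\le10\mathcal R$.

*Lower bound.* Let $k$ be the largest even integer not exceeding $k_*/2$. Take $q(z)=(1-z/\sqrt k)^k$, or $q=1$ if $k=0$. Then $q\ge0$, so $A_+=A$. We claim that
$$I\le2,\qquad Q\le n,\qquad A\ge e^{\lfloor k/30\rfloor}.\tag{10}$$
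This is immediate for $k=0$, so assume $k\ge2$.

For $z>0$ we have $|1-z/\sqrt k|\le\max(1,z/\sqrt k)$. Hence (5) gives $I\le2$.

Minkowski's inequality and (5) give $\mathbf Eq(Z)^2\le4^k$, so $Q\le(8ed/k)^k$. Since $16e\ln y\le y$,
$$\ln Q\le\tfrac{k_*}2\ln(16e\,y\ln y)\le k_*\ln y=\ln n.$$

Every term in the binomial expansion of $A=\mathbf Eq(Z)$ is nonnegative, so $A\ge1$. If $l=\lfloor k/30\rfloor\ge1$, then (5) gives
$$A\ge\binom k{2l}\frac{l!}{k^l}\ge\Big(\frac k{4el}\Big)^l\ge e^l.$$
This proves (10). Since $k\ge k_*/2-2$, Lemma 2 with $\eta=1$ gives both lower bounds. □

### C.4 Proof of Part 3

The limits exist because $\mathcal R$ and $\mathcal W$ are nonincreasing in $n$.

*Lower bound.* Let $\mu$ be the uniform measure, $K_u$ the cap of angular radius $\pi/4$ around $u$, and $\kappa=\mu(K_u)$. The area of the cap is at least that of its base, a $(d-1)$-dimensional ball of radius $2^{-1/2}$. Hence
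$$\kappa\ge\frac{2^{-(d-1)/2}\,\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}\ge\frac{2^{-d/2}}{\sqrt{\pi d}}.$$

Let $\phi(u,1)$ be the normalized $L^2$ projection of $\mathbf 1_{K_u}$ onto the polynomials of degree at most $k$. Take $y_\omega=\phi(-\omega,1)$, so that $Q=1$. As $k\to\infty$, rotation invariance gives the uniform convergence
$$q_\omega(u,1)\to\mu(K_u\cap K_{-\omega})/\kappa.$$
The limit is nonnegative, has mean $\kappa$, and vanishes when $\langle\omega,u\rangle>0$. Thus $A,A_+\to\kappa$ and $I\to0$. For every fixed $n$, Lemma 2 gives
$$\mathcal R\ge\frac{\kappa^2}{4e}\ge\frac{2^{-d}}{35d},\qquad\mathcal W\ge\frac\kappa5.$$

*Upper bound.* We construct a combination of derivatives at the decision boundary that nearly reproduces the population mean. We then approximate it by bounded weights.

**Step 1: analytic multipliers.** For a polynomial $H$ with even part $\sum_la_l\rho^{2l}$, define the rational function of $s$
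$$\Lambda_sH=\sum_la_l\prod_{i=0}^{l-1}\frac{s+1+2i}{s+d+2i}.\tag{11}$$
For real $s\ge0$, beta integrals show that $\Lambda_sH=\mathbf E[|T|^sH(T)]/\mathbf E|T|^s$. We have $\Lambda_sG_j=0$ for odd $j$, and
$$\Lambda_sG_{2l}=\prod_{i=0}^{l-1}\frac{s-2i}{s+d+2i}.\tag{12}$$
These are the classical multipliers of the generalized cosine transform. To verify (12), write (11) over the denominator shown. The numerator has degree at most $l$. It vanishes at $s=0,2,\dots,2l-2$ by orthogonality, and the ratio tends to $G_{2l}(1)=1$ as $s\to\infty$.

Consequently, each function $s\mapsto\Lambda_sG_j$ is analytic and has modulus at most one on $\operatorname{Re}s\ge-d/2$. Its value at zero is $\mathbf 1\{j=0\}$.

**Step 2: interpolation.** Let $\mathcal O$ be the set of odd positive integers below $d/2$, and define
$$\mathcal B(s)=\prod_{o\in\mathcal O}\frac{s+o}{s+d-o}.$$
This function has modulus one on the line $\operatorname{Re}s=-d/2$. Apply the residue theorem, to the right of this line, to
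$$\frac{\Lambda_sG_j}{\mathcal B(s)}\cdot\frac d{s(s+d)}.$$
This function is $O(|s|^{-2})$ at infinity. Its only possible poles in the half-plane are simple, at $0$ and at the points $-o$. Its boundary integral, divided by $2\pi$, has modulus at most
$$\frac1{2\pi}\int_{\mathbb R}\frac{d}{d^2/4+x^2}\,\mathrm dx=1.$$
Multiply the sum of residues by $\mathcal B(0)$. We obtain real coefficients $b_o$, independent of $j$, such that $L=\sum_ob_o\Lambda_{-o}$ satisfies
$$|LG_j-\mathbf 1\{j=0\}|\le\mathcal B(0)\quad\text{for all }j\ge0.\tag{13}$$
The function $\ln(x/(d-x))$ is increasing and nonpositive on $(0,d/2]$. Therefore
$$2\ln\mathcal B(0)\le\int_1^{d/2}\ln\frac x{d-x}\,\mathrm dx\le-d\ln2+1+\ln d.\tag{14}$$

**Step 3: weights on the observed side.** At $s=-o$, every term of (11) with $2l>o-1$ vanishes. Thus $LH$ is a fixed linear combination of derivatives $H^{(i)}(0)$ with $i<(d-2)/2$.

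Define $L_\varepsilon$ by averaging each of these derivatives against a smooth probability density with compact support in $(0,\varepsilon)$. Integration by parts gives
$$L_\varepsilon H=\mathbf E[\psi_\varepsilon(T)H(T)]$$
for a bounded function $\psi_\varepsilon$ supported in $(0,\varepsilon)$.

By Property 1(d), the relevant derivatives of $G_j$ tend to zero uniformly on $[0,1/2]$ as $j\to\infty$. Continuity handles any finite set of indices. Hence
$$\sup_j|L_\varepsilon G_j-LG_j|\to0\quad\text{as }\varepsilon\to0.\tag{15}$$

**Step 4: the estimator.** Set
$$\hat J=\frac12+\frac1n\sum_i\psi_\varepsilon(\langle\omega,u(X_i)\rangle)\Big(R_i-\frac12\Big).$$
Only individuals with prediction $1$ receive nonzero weight. Expand $\mathbf E[R(1)\mid U]-1/2=\sum_jH_j(U)$ in spherical harmonics, so that $\sum_j\|H_j\|^2\le1/4$. Funk–Hecke gives
$$\mathbf E[\hat J\mid\omega]-J=\sum_j\big(L_\varepsilon G_j-\mathbf 1\{j=0\}\big)H_j(\omega).$$
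By orthogonality,
$$\mathcal R(n,d)\le\frac14\sup_j\big|L_\varepsilon G_j-\mathbf 1\{j=0\}\big|^2+\frac{\|\psi_\varepsilon\|_\infty^2}{4n}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. By (13)–(15),
$$\lim_{n\to\infty}\mathcal R(n,d)\le\frac{\mathcal B(0)^2}4\le\frac{e\,d\,2^{-d}}4\le d\,2^{-d}.$$
The bound for $\mathcal W$ again follows from $\mathcal W^2\le10\mathcal R$. □

### C.5 The threshold $\ln n=o(d)$

If $\ln n=o(d)$, then $k_*=o(\ln n)$, and Part 2 gives $\mathcal R=n^{-1+o(1)}$.

Otherwise, along a subsequence, $\ln n\ge\varepsilon d$ for some $\varepsilon\in(0,1/250]$. Use the polynomial of Appendix C.3 for the sample size $\lfloor e^{\varepsilon d}\rfloor$. The bounds (10) remain valid for every larger $n$, so $n\mathcal R\ge e^{\Omega(d)}$. When $n\le8^d$, this gives $n\mathcal R\ge n^{\Omega(1)}$. When $n>8^d$, Part 3 gives $n\mathcal R\ge n2^{-d}/(35d)\ge n^{1/3}$ for large $d$. Hence $\mathcal R$ is not $n^{-1+o(1)}$. □
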